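\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\fl}{\underline{f}}
\newcommand{\fh}{\bar{f}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{When Is a Sequential Auction Market Competitive?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many sellers, each with one unit, arrive one after another and choose
mechanisms for a larger pool of buyers with i.i.d.\ regular private values.
The mechanisms come from an arbitrary finite menu that includes posted
prices, and they may withhold, charge losers, and disclose information. We
study approximate sequential equilibria as the market grows and the
approximation error vanishes. In the limit, every seller earns at least the
market-clearing price. All equilibria, for all menus, converge to the
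competitive outcome if and only if the elasticity of demand at that price is
at least one. If it is below one and the menu is rich enough, then in some
approximate equilibrium a positive share of the units goes unsold and the
first seller, with her single unit, collects a positive share of the surplus
of the whole market. Even then, sellers cannot sustain the monopoly price or
any other uniform price above the competitive one.
\end{abstract}

\section{Introduction}

In many markets the same buyers meet a long series of small sellers. Lots
consigned by different owners come up in turn at a livestock or wine sale,
and listings on an auction site close at different times. It is natural to
treat such a market as competitive, because no seller controls a noticeable
part of the supply. In this paper, we ask whether that view is justified when
each seller designs her own mechanism.

Hendricks and Wiseman \cite{HW} give a reason for doubt. They observe that a
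seller who moves before a rival's auction affects the price there, and can
charge buyers for that effect. If $M$ units will later be sold in a
uniform-price auction, their optimal rule is to sell only when
$\psi(x_{(M+1)})+M(x_{(M+1)}-x_{(M+2)})>0$, where $\psi$ is the virtual value
and $x_{(k)}$ is the $k$-th highest value. The second term does not disappear
in a large market, since a tiny price effect is multiplied by a large number
of buyers. Their analysis, however, keeps the later sellers to a fixed
auction format. They leave open what happens when all sellers choose
mechanisms, and they suggest that competition may then fail to promote
efficiency. They also identify the obstacles. Later sellers inherit correlated
and irregular distributions of values, and what a buyer reveals to one seller
can be used against him by the next.

We answer the question for large markets. There are $N$ buyers with unit
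demand and about $\alpha N$ sellers, $0<\alpha<1$. Values are independent
draws from a distribution with a continuous positive density and increasing
virtual values. Each seller observes the public history and picks a mechanism
from a finite menu. The only requirement on the menu is that it allow her to
post a price and keep the offer open. We consider sequential equilibria, and
also approximate ones in which the gain from deviating at any information set
vanishes as $N$ grows. Let $w$ be the market-clearing price.

Our first result is a revenue floor. In every exact equilibrium, every seller
expects at least $w-O(N^{-1/4})$, and the bound extends to approximate
equilibria. The proof does not solve for the continuation play. Suppose that a
seller posts a price slightly below $w$. Buyers who refuse must expect to do
better later. But there are more of them than there are units, so their
expectations can be met only at the expense of later sellers, who by induction
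are themselves protected by the floor.

Our main result is that the competitive outcome is the only limit of
approximate equilibria, across all menus, if and only if $\psi(w)\geq0$, that
is, if and only if demand is elastic at $w$. With uniformly distributed
values, the condition says that there are at least two buyers per seller.
Adding sellers can therefore destroy the guarantee of a competitive outcome.
When demand is inelastic and the menu is rich enough, we construct an
approximate equilibrium in which the first seller's revenue is proportional to
$N$. She can organize the market by quoting personal prices, collecting
deposits, and publishing a schedule under which some later sellers deliver and
others are paid by buyers to stay idle. The sellers sign no contracts with one
another, and each moves only once. In an example with uniform values and nine
sellers per ten buyers, the schedule raises total revenue by 60\% and gives
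the first seller about $N/96$.

Finally, we show that there is a limit to such schemes. Whatever the
elasticity, if the limit allocation is that of a single price, then the price
is $w$. A noncompetitive outcome must involve rationing, and under inelastic
demand revenue stays bounded away from the monopoly level. The floor, the
convergence result, and this last result all cover exact equilibria. The
construction gives sellers a slack of $3N^{-1/5}$, and we do not know whether
it has an exact counterpart.

The closest earlier work is Hendricks and Wiseman \cite{HW,HW2}. Their second
paper lets the second of two sellers choose a reserve price. We take from them
the idea that a seller can be paid by buyers who obtain their units elsewhere.
Milgrom and Weber \cite{MW} analyze a sequence of auctions run by passive
sellers. Lucier and Saxena \cite{LS} and Babaioff et al.\ \cite{BGLS} let two
sellers choose arbitrary mechanisms in turn for a single buyer, and find that
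the leader can use lotteries to escape Bertrand competition. Calzolari and
Pavan \cite{CP} study disclosure between two successive principals. To our
knowledge, there is no earlier convergence theorem for a sequence of many
sellers who choose general mechanisms for a common pool of buyers.

The paper is also related to the literature on simultaneous competition in
mechanisms, surveyed by Peters \cite{Peters}. McAfee \cite{McAfee}, Peters and
Severinov \cite{PS}, Pai \cite{Pai}, and Vir\'ag \cite{Virag} obtain efficient
auctions in large markets. In contrast, Yamashita \cite{Yamashita} and Peters
and Troncoso-Valverde \cite{PT} prove folk theorems in which mechanisms are
committed in advance to punish a deviator. Our sellers cannot make such
commitments, which is why the floor holds and the monopoly outcome is out of
reach. In models of pairwise meetings, Rubinstein and Wolinsky \cite{RW} show
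that history dependence can support non-Walrasian outcomes, and Atakan
\cite{Atakan} obtains Walrasian prices in a steady state with mechanism
proposals.

Section \ref{sec:model} describes the model, and Section \ref{sec:floor}
derives the floor. Sections \ref{sec:elastic} and \ref{sec:inelastic} treat
elastic and inelastic demand. Section \ref{sec:rev} compares revenue with the
monopoly benchmark and works out the example. Section \ref{sec:conc}
concludes. The longer proofs are in the appendix.

\section{Model\label{sec:model}}

There are $N$ buyers and $K=\lfloor\alpha N\rfloor$ sellers, where
$\alpha\in(0,1)$ is fixed. Each seller has one unit of an identical good, which
she values at zero. Each buyer wants one unit. Buyer $i$ has an independent
draw $z_i$ from a distribution $F$ on $[0,1]$, and his privately known value
$x_i$ is $z_i$ rounded down to a multiple of $1/N$. (Rounding keeps the game
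finite.) The density $f$ is continuous, with minimum $\fl>0$ and maximum
$\fh$, and the virtual value $\psi(z)=z-(1-F(z))/f(z)$ is strictly increasing.

Write $D=1-F$ for demand per buyer. The \emph{competitive price} $w\in(0,1)$
solves $D(w)=\alpha$. The elasticity of demand at $w$ is $wf(w)/\alpha$, which
is at least one exactly when $\psi(w)\geq0$.

At date $t=1,\ldots,K$, seller $t$ publicly chooses a mechanism from a finite
\emph{menu}. A \emph{mechanism} gives each buyer a finite set of messages. It
maps each message profile to a finite lottery over a winner (possibly no one),
payments of either sign, a public signal, and private signals for the buyers.
Every buyer has a null message, which ensures that he neither wins nor makes
or receives a payment. A winner leaves the market and is treated as sending
null messages from then on. An unsold unit perishes.

Everyone observes the mechanisms, the winners, and the public signals. Sellers
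observe nothing else. Each buyer also knows his own value, messages, payments,
and private signals. Seller $t$'s payoff is her revenue $R_t$. A buyer's
payoff is his value if he obtains a unit, less all his payments. There is no
discounting or resale.

We assume that the menu contains the \emph{posted price} $p$ for every
multiple $p$ of $1/N$ in $[0,1]$. Informally, the offer is passed around the
buyers $N$ times, until someone takes it. Formally, each buyer sends either the
null message or a round $k\in\{1,\ldots,N\}$. The buyer $i$ with the
lexicographically smallest pair $(k,i)$ wins and pays $p$, and only that pair
is announced. The menu is otherwise arbitrary and may vary with $N$.

\begin{definition}
For $\varepsilon\in[0,1]$, an \emph{$\varepsilon$-equilibrium} is an assessment
that is consistent in the sense of Kreps and Wilson \cite{KW} and in which no
player, at any information set, can gain more than $\varepsilon$ by changing
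his or her continuation strategy.
\end{definition}

A $0$-equilibrium is a sequential equilibrium, and one exists because the game
is finite \cite{KW}. The approximate notion follows Radner \cite{Radner} and
Mailath et al.\ \cite{MPS}. Gains are measured conditional on the information
set, however unlikely it is.

Call a public history $h$ at the start of a date \emph{regular} if it has
positive probability when sellers choose the mechanisms recorded in $h$ and
buyers follow their equilibrium strategies. A regular history may contain any
number of deviations by sellers. Because sellers have no private information,
consistency makes beliefs at $h$ equal to the resulting conditional
probabilities, and the next choice of mechanism does not change them. We write
$P_h$ and $E_h$ for probability and expectation given $h$. A buyer can always
send null messages and a seller can always post a price, so
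\begin{equation}
\text{at a regular history, every player's continuation payoff is at least }
-\varepsilon. \label{eq:IR}
\end{equation}

\section{The Revenue Floor\label{sec:floor}}

We begin by measuring excess demand. Let $S_t$ be the set of buyers who remain
at date $t$, and let $m_t=K-t+1$ be the number of units left. Given a posted
price $p$, define
\[
G_t=\min_{A\subseteq S_t,\ |A|\leq m_t}\ \sum_{i\in S_t\setminus A}(x_i-p)^+ .
\]
This is the surplus at price $p$ of the buyers who cannot be accommodated.
Along every path of play,
\begin{equation}
G_{t+1}\geq G_t, \label{eq:mono}
\end{equation}
because adding the winner at date $t$, if any, to a set $A$ that is feasible
at $t+1$ gives a set that is feasible at $t$.

A seller does not know $G_t$, and rejection of her offer may signal that it is
small. The next lemma controls how that possibility compounds along the
sequence of sellers.

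\begin{lemma}\label{lem:floor}
Fix an $\varepsilon$-equilibrium, a posted price $p$, and $\lambda\in(0,1]$
with $\lambda^2\geq12(\varepsilon+1/N)$. At every regular history $h$ at every
date $t$,
\[
E_h[R_t]\geq p-\lambda/2-2e^{2/\lambda}P_h(G_t<\lambda N).
\]
\end{lemma}

The factor $e^{2/\lambda}$ is large, but it does not depend on $N$. If $p$ is
below the market-clearing price and $\lambda$ is small, then the ex ante
probability that $G_t<\lambda N$ falls exponentially in $N$. Balancing the two
gives the floor.

The floor rises when earlier sellers withhold. Let $W_t$ be the number of units
that perished before date $t$, and let
\[
w_t=D^{-1}\big((K-W_t)/N\big)\geq w
\]
be the price that clears the market without them.

\begin{theorem}\label{thm:floor}
There is a constant $C$, depending only on $\fl$, such that for every menu,
every $\varepsilon$-equilibrium, and every seller $t$,
\[
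E[R_t]\geq E[w_t]-C(\varepsilon+1/N)^{1/4}.
\]
\end{theorem}

Both results are proved in Section \ref{app:floor}.

\section{Equilibrium Outcomes when $\psi(w)\geq0$\label{sec:elastic}}

We now treat the whole equilibrium as one mechanism and apply the argument of
Myerson \cite{Myerson}. Let $Q^N(z)$ and $T^N(z)$ be the probability of
obtaining a unit and the expected total payment of a buyer whose draw is
$z\in[0,1)$, averaged over the $N$ buyers. Let $U^N(z)=zQ^N(z)-T^N(z)$.

\begin{definition}
A function $U$ is a \emph{limit outcome} if $U^N\to U$ uniformly along some
sequence of menus and $\varepsilon$-equilibria with $N\to\infty$ and
$\varepsilon\to0$. The \emph{competitive outcome} is $U(z)=(z-w)^+$.
\end{definition}

Every such sequence has a subsequence with a limit outcome. To see why, note
that a buyer can imitate any other type throughout the game. Allowing for
rounding,
\begin{equation}
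U^N(z)\geq U^N(y)+(z-y)Q^N(y)-\varepsilon-1/N\qquad\text{for all }y,z.
\label{eq:IC}
\end{equation}
Hence $U^N$ is within $\varepsilon+1/N$ of the function
$z\mapsto\sup_y\{U^N(y)+(z-y)Q^N(y)\}$, which is convex with slopes in
$[0,1]$. By (\ref{eq:IR}), the buyers' average payoff lies in
$[-\varepsilon,1+\varepsilon]$, so these functions are uniformly bounded, and
the Arzel\`a--Ascoli theorem applies.

A limit outcome $U$ is convex, and it is nonnegative because every type can
abstain. By (\ref{eq:IC}), any limit point of $Q^N(y)$ is a subgradient of $U$
at $y$. Thus $Q^N$ converges almost everywhere to the \emph{limit allocation}
$Q=U'$. Sales per buyer converge to $\int Q\,dF\leq\alpha$, and total revenue
per buyer converges to
\begin{equation}
\Pi=\int\big(zQ(z)-U(z)\big)\,dF=\int\psi Q\,dF-U(0). \label{eq:rev}
\end{equation}
Since $\int_w^1\psi\,dF=\alpha w$, we can rewrite (\ref{eq:rev}) as
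\begin{equation}
\Pi-\alpha w=\int\big(\psi-\psi(w)\big)\big(Q-\one_{z>w}\big)\,dF
-\psi(w)\Big(\alpha-\int Q\,dF\Big)-U(0). \label{eq:decomp}
\end{equation}

Theorem \ref{thm:floor} says that the left side is nonnegative. The first term
on the right is nonpositive, and it is zero only if $Q=\one_{z>w}$ almost
everywhere. The third term is nonpositive too. If $\psi(w)\geq0$, then so is the
second, and all three must vanish. As in price competition with small
capacities (Kreps and Scheinkman \cite{KS}), what the sellers can secure
separately exhausts what they could earn together. Each seller gets at least
$w-o(1)$ and their average revenue tends to $w$, so we have proved the
following.

\begin{theorem}\label{thm:elastic}
If $\psi(w)\geq0$, then along every sequence of menus and
$\varepsilon$-equilibria with $N\to\infty$ and $\varepsilon\to0$:
\begin{enumerate}
\item \textbf{Allocation:} $Q^N(z)\to1$ for $w<z<1$, and $Q^N(z)\to0$ for
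$0<z<w$.
\item \textbf{Buyers' payoffs:} $U^N(z)\to(z-w)^+$ uniformly.
\item \textbf{Revenue:} $\frac1K\sum_t|E[R_t]-w|\to0$.
\end{enumerate}
\end{theorem}

\section{Equilibrium Outcomes when $\psi(w)<0$\label{sec:inelastic}}

If $\psi(w)<0$, then (\ref{eq:decomp}) shows that the sellers could gain
collectively by withholding. The difficulty is to get individual sellers to go
along. We first find a way to discipline a seller once values have been
disclosed. We then ask which plans that discipline supports, and whether
buyers are willing to disclose.

\subsection{If values are known}

Suppose for now that values are common knowledge. Fix a step size $\eta>0$.
When a set $S$ of buyers and $m$ sellers remain, let $n(p)$ be the number of
buyers in $S$ with values strictly above $p$. Call a price $p\geq0$
\emph{sustainable} if
\begin{equation}
n(p)\leq\big(m-(1-p)/\eta\big)^+. \label{eq:sust}
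\end{equation}
Condition (\ref{eq:sust}) holds if $n(p)=0$ or if $m-n(p)\geq1/\eta$. In
particular, the price $1$ is always sustainable. So is any price above a
sustainable one.

\emph{Regime $p$} is the following pattern of play. The current seller offers
her unit to the remaining buyer $i$ with the highest value (ties are broken by
index) at price $\min\{p,x_i\}$, and he accepts. If that happens, regime $p$
continues. After anything else, regime $p+\eta$ begins. If the seller chooses a
different mechanism, then buyers play in it a fixed Nash equilibrium of the
one-shot game in which each buyer $i$ values the unit at $\min\{x_i,p+\eta\}$.

\begin{lemma}\label{lem:regime}
If values are common knowledge and $p$ is sustainable, then regime $p$ gives
each remaining buyer $i$ the payoff $(x_i-p)^+$. At every subsequent history,
no buyer can gain by deviating, and no seller can gain more than $\eta$. The
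current seller earns at most $p+\eta$ from any deviation.
\end{lemma}

\noindent\textbf{Proof.} We use induction on $m$. If $m=0$, then (\ref{eq:sust})
implies $n(p)=0$, and the claim is immediate. Let $m\geq1$. A sale to the
highest-value buyer lowers $m$ by one and replaces $n(p)$ by $(n(p)-1)^+$, so
$p$ remains sustainable. Replacing $(m,p)$ by $(m-1,p+\eta)$ leaves the right
side of (\ref{eq:sust}) unchanged, so $p+\eta$ is sustainable at the next date
whoever wins. The payoffs follow. Rejecting the offer would give
$(x_i-p-\eta)^+$, so accepting is optimal.

In any other mechanism, buyer $i$'s payoff is
\[
(x_i-p-\eta)^++\min\{x_i,p+\eta\}\one_{i\text{ wins}}-(\text{his payment}).
\]
The prescribed messages are therefore optimal. Because the null message is
available, his expected payment is at most $\min\{x_i,p+\eta\}$ times his
probability of winning. The seller thus earns at most
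$\min\{\max_{i\in S}x_i,\,p+\eta\}$, which exceeds her prescribed revenue by at
most $\eta$. \hfill$\square$\medskip

In regime $1$, every buyer who is served pays his full value, as in Diamond
\cite{Diamond} and Bagnoli et al.\ \cite{BSS}. The lemma shows that a small
tolerance on the part of sellers also supports much lower prices. A smallest
money unit has a similar effect in bargaining (van Damme et al.\ \cite{DSW}).

\subsection{Schedules}

Assign each buyer, independently of his value, a \emph{personal price}
$c_i\in(0,1)$. Given a profile $\mathbf{x}$ of values, call $i$ a
\emph{customer} if $x_i\geq c_i$. We want every customer to receive a unit and
to pay $c_i$ in total, in installments that end when he is served.

\begin{definition}\label{def:schedule}
A \emph{schedule} for $\mathbf{x}$ assigns the customers to distinct dates in
$\{2,\ldots,K\}$, leaves the other dates in that set \emph{idle}, and specifies
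fees $r_2,\ldots,r_K\geq0$, so that for every $t\geq2$:
\begin{enumerate}
\item[(a)] The price $r_t+2\eta$ is sustainable at date $t$ once the customers
assigned to earlier dates have left.
\item[(b)] The personal prices of the customers assigned to dates $t,\ldots,K$
sum to at least $r_t+\cdots+r_K$.
\end{enumerate}
The \emph{surplus} of the schedule is the slack in (b) at $t=2$.
\end{definition}

Condition (a) makes each seller content with her fee. Condition (b) says that
the fees can be collected from buyers who are still waiting for a unit. The
surplus is left for the first seller.

\begin{lemma}\label{lem:schedule}
Fix $\eta\in(0,1/3]$, personal prices, and $V\geq0$. Let $\pi$ be the
probability that some profile differing from $\mathbf{x}$ in at most one
coordinate has no schedule with surplus at least $V$. Then there is a finite
set of mechanisms such that every menu containing it has a
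$\max\{3\eta,\pi\}$-equilibrium with $E[R_1]\geq(1-\pi)V$. In that equilibrium,
a buyer can gain at most $\pi$ by deviating at date $1$, and nothing at later
information sets.
\end{lemma}

The proof is in Section \ref{app:schedule}. The first seller asks for the
values, publishes them, and collects the first installments. Buyers are willing
to answer truthfully because their personal prices do not depend on their
reports.

It remains to find schedules whose surplus is proportional to $N$. Along a
schedule, the quantity that matters in (\ref{eq:sust}) at a price $b$ is
\begin{equation}
\begin{split}
m-n(b)={}&\#\{\text{idle dates to come}\}
+\#\{\text{customers to come with }x_i\leq b\}\\
&-\#\{\text{non-customers with }x_i>b\},
\end{split}\label{eq:count}
\end{equation}
where ``to come'' includes the current date. Buyers who have been priced out
tempt the sellers to deviate. Their presence can be offset by idle dates later
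in the schedule, but the fee for an idle date is a large loss that must be
recovered from still later customers. It is much cheaper to keep some customers
with values barely above $w$ waiting, since they pay nearly the whole fee
themselves.

In Section \ref{app:ladder} we exploit this observation with a ladder of
prices. Most buyers have personal price $w$, and a fraction $\theta^j$ have
price $w+\theta^3+\cdots+\theta^{j+2}$, for a small $\theta$. The rungs are
served in increasing order. Low-value customers are held back to keep down the
fees on each rung, and the markup on the next rung covers the cost. Only the
first rung matters for the leading term of the surplus. Its markup raises about
$\alpha\theta^4N$. It also prices out about $f(w)\theta^4N$ buyers, and each of
the resulting idle dates costs about $w$. The difference,
$(\alpha-wf(w))\theta^4N$, is positive precisely when demand is inelastic.

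\begin{theorem}\label{thm:inelastic}
If $\psi(w)<0$, then there is a $\gamma>0$ with the following property. For
every large $N$ there is a finite set of mechanisms such that every menu
containing it has a $3N^{-1/5}$-equilibrium in which:
\begin{enumerate}
\item \textbf{Revenue:} The first seller's expected revenue is at least
$\gamma N$.
\item \textbf{Buyers' incentives:} A buyer can gain at most $\exp(-N^{1/10})$ by
deviating at date $1$, and nothing at later information sets.
\end{enumerate}
In every limit outcome of these equilibria, the number of unsold units per
buyer is at least $\gamma/|\psi(w)|$.
\end{theorem}

The last sentence follows from part 1. By Theorem \ref{thm:floor}, the other
sellers earn at least $w-o(1)$ each, so $\Pi\geq\alpha w+\gamma$. Only the
middle term of (\ref{eq:decomp}) can be positive, so
$|\psi(w)|(\alpha-\int Q\,dF)\geq\gamma$.

Together, Theorems \ref{thm:elastic} and \ref{thm:inelastic} show that
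\emph{the competitive outcome is the only limit outcome if and only if
$\psi(w)\geq0$.}

\section{Revenue Comparisons\label{sec:rev}}

A cartel facing inelastic demand would charge everyone the monopoly price
$\psi^{-1}(0)>w$. Our sellers cannot do so. Under a uniform price $p$, the
sellers from any date onward can collect no more than $p$ per unit that they
sell. Otherwise earlier units must have been cheaper than $p$, and a buyer with
value $p$ would profit by taking part until that date and then leaving.
Meanwhile the floor $w_t$ climbs toward $p$ as units perish. The last sellers
therefore cannot afford to withhold, and the argument works backward to the
first.

\begin{theorem}\label{thm:uniform}
Whatever the sign of $\psi(w)$, if a limit allocation is $Q=\one_{z>p}$ for
some $p\in[0,1]$, then $p=w$ and the limit outcome is competitive. If
$\psi(w)<0$, then there is a $c>0$ such that, for every menu and every
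$\varepsilon$-equilibrium with $N\geq1/c$ and $\varepsilon\leq c$, expected
total revenue per buyer is at most $\max_ppD(p)-c$.
\end{theorem}

The proof is in Section \ref{app:uniform}. Because $Q$ is nondecreasing, the
theorem implies that every noncompetitive limit outcome rations an interval of
types.

\subsection{Example: Nine sellers per ten buyers, uniform valuations}

The ladder works arbitrarily close to unit elasticity, but it yields a small
$\gamma$. Farther from the threshold, the effects can be large. Let $F=U[0,1]$
and $\alpha=0.9$, so that $w=0.1$. Fix a small $\eta$, and space the personal
prices evenly over $[0.15,0.2]$.

Create a date with label $2c_i-0.2$ for each customer, and an idle date with
label $x_i$ for each non-customer with $x_i\geq0.1$. Here and below, counts are
within $o(N)$ of their means with probability tending to one, and changing one
value does not affect that conclusion. There are $K+o(N)$ dates, and we add or
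delete idle dates at the lowest labels to make the number $K-1$. Order the dates
by increasing label, except that among those with labels above $0.2-\eta$, the
idle dates come first and the customers follow in decreasing order of value.
Each date's fee $r$ is the smaller of its label and $0.2-\eta$.

For condition (a), take $b=r+\eta$. If the label is at most $0.2-\eta$, then up
to $o(N)$, expression (\ref{eq:count}) is at least the number of non-customers
with values in $(r,r+\eta]$, which is of order $N$. In the final stretch,
$b=0.2$. No non-customer has a higher value, and the stretch ends with a number
of order $N$ of customers whose values are at most $b$. Thus $n(b)=0$ or
$m-n(b)\geq1/\eta$.

For condition (b), consider the dates with labels above $0.2-2v$, where
$\eta/2\leq v\leq0.05$. Personal prices less fees, per buyer, are in the limit
at least
\[
20\int_0^vu(0.8+u)\,du-\int_0^{2v}(0.2-y)\min\{1,20y\}\,dy
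\ \geq\ \Big(8v^2+\frac{20}{3}v^3\Big)-8v^2>0.
\]
Within the final stretch the dates that run a deficit come first, so (b) holds
there as well. At $v=0.05$, the left side equals $1/96$. By Lemma
\ref{lem:schedule}, for every $\varepsilon>0$, large $N$, and a rich enough
menu, there is an $\varepsilon$-equilibrium in which the first seller earns at
least $(1/96-o(1))N$.

Table 1 compares this schedule with the two benchmarks. (If the menu offers the
first seller something better than the schedule, then she earns still more.)

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
\multicolumn{4}{|c|}{\textbf{Table 1: Limit revenue per buyer when $\alpha=0.9$}}\\
\hline
 & All sellers & First seller & Share of units unsold\\
\hline
Competitive outcome & 0.090 & 0 & 0\\
\hline
Schedule & 0.144 & 0.010 & 8.3\%\\
\hline
Monopoly (not attainable) & 0.250 & -- & 44.4\%\\
\hline
\end{tabular}
\end{center}

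\section{Concluding Remarks\label{sec:conc}}

In our model, whether a large sequential market must be competitive depends on
the elasticity of demand at the market-clearing price. If demand is elastic,
then no combination of withholding rules, fees, and disclosure policies changes
the limit outcome. If it is inelastic, then having a negligible share of supply
need not prevent a seller from organizing the market. The floor behind these
results requires no knowledge of the posteriors that sellers inherit or of the
mechanisms that they choose, and the argument may be useful in other games
with a sequence of designers.

Two questions remain open. The first is whether exact equilibria can be
noncompetitive in the limit when demand is inelastic. Theorems \ref{thm:floor}
and \ref{thm:uniform} restrict them, but Lemma \ref{lem:regime} relies on the
sellers' tolerance in an essential way. The second is the value of the largest
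attainable revenue in that case, which we have placed strictly between the
competitive and monopoly levels.

\section{Appendix: Proving Theorems \ref{thm:floor}, \ref{thm:inelastic}, and
\ref{thm:uniform}}

\subsection{The revenue floor\label{app:floor}}

\subsubsection{Proof of Lemma \ref{lem:floor}}

Let $B_t$ be the event $G_t<\lambda N$. By (\ref{eq:mono}), $B_s\subseteq B_t$
for $s>t$. Define $a_t=2\big(1+2/(\lambda N)\big)^{K-t}$, so that
\begin{equation}
a_t=2+\frac{2}{\lambda N}\sum_{s=t+1}^Ka_s\qquad\text{and}\qquad
a_t\leq2e^{2/\lambda}. \label{eq:a}
\end{equation}
We show by backward induction that at every regular history $h$ at date $t$,
\begin{equation}
E_h[R_t]\geq p-\lambda/2-a_tP_h(B_t). \label{eq:ind}
\end{equation}
Assume (\ref{eq:ind}) at all later dates. (For $t=K$ there is nothing to
assume.) Suppose that seller $t$ posts the price $p$ at $h$, and let $P$ and $E$
refer to the play that follows. Write $\beta=P_h(B_t)=P(B_t)$, and let $u_i$ be
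buyer $i$'s realized payoff from date $t$ on.

Let $Z_k$ be the event that no buyer names a round $k$ or earlier, and let
$q_k=P(Z_k)$. Since $1=q_0\geq\cdots\geq q_N\geq0$, we can fix a round $k\geq1$
with $q_{k-1}-q_k\leq1/N$. For $i\in S_t$, let $Z_{k,i}\supseteq Z_k$ be the event
that there is no winning pair or that it comes strictly after $(k,i)$. All
these events are public.

\medskip\noindent\emph{Buyers' incentives.} Consider this deviation by buyer
$i$. He draws his equilibrium message, and keeps it if it is a round $k$ or
earlier. Otherwise he replaces it by $k$ if $x_i>p$, and by the null message if
$x_i\leq p$. The announcement tells him whether $Z_{k,i}$ would have occurred
under the original message. If not, then the outcome is unchanged, and he
continues as though he had sent the original message. If so, then either he has
won at price $p$, or he abstains for the rest of the game. In both cases he gets
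$(x_i-p)^+$. Averaging over his information sets,
\[
E\Big[\one_{Z_{k,i}}\big((x_i-p)^+-u_i\big)\Big]\leq\varepsilon.
\]
Summing over $i\in S_t$ gives
\[
E\Big[\one_{Z_k}\sum_{i\in S_t}\big((x_i-p)^+-u_i\big)\Big]
\leq N\varepsilon+\sum_{i\in S_t}E\big[\one_{Z_{k,i}\setminus Z_k}u_i\big].
\]
The event $Z_{k,i}\setminus Z_k$ consists of the announcements $(k,j)$ with
$j>i$. Any such announcement with positive probability leads to a regular
history. There, the continuation payoffs of all remaining players sum to at most
$K$, so by (\ref{eq:IR}) those of the buyers $i<j$ sum to at most
$K+(N+K)\varepsilon\leq3N$. The announcements in round $k$ have total
probability at most $1/N$. Therefore
\begin{equation}
E\Big[\one_{Z_k}\sum_{i\in S_t}\big((x_i-p)^+-u_i\big)\Big]\leq N\varepsilon+3.
\label{eq:upper}
\end{equation}

\noindent\emph{Feasibility.} Let $A$ be the set of buyers served from date $t$
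on. Seller $t$ receives $p$ if she sells and nothing otherwise, and each later
seller sells at most one unit. So on every path,
\[
\sum_{i\in S_t}u_i=\sum_{i\in A}x_i-\sum_{s\geq t}R_s
\leq\sum_{i\in A}(x_i-p)^++\sum_{s>t}(p-R_s).
\]
Since $|A|\leq m_t$, it follows that
\[
\sum_{i\in S_t}\big((x_i-p)^+-u_i\big)\geq G_t-\sum_{s>t}(p-R_s).
\]
We have $E[\one_{Z_k}G_t]\geq\lambda N(q_k-\beta)$. For $s>t$, the public history
at date $s$ is almost surely regular and determines whether $Z_k$ occurred. The
induction hypothesis and $B_s\subseteq B_t$ thus give
$E[\one_{Z_k}(p-R_s)]\leq q_k\lambda/2+a_s\beta$. Combining these bounds with
(\ref{eq:upper}) and $K\leq N$,
\[
\frac{\lambda N}{2}\,q_k\leq N\varepsilon+3+\beta\Big(\lambda N+\sum_{s>t}a_s\Big).
\]
By (\ref{eq:a}), $q_k\leq(2\varepsilon+6/N)/\lambda+a_t\beta$.

Posting $p$ earns $p(1-q_N)\geq p-q_k$, so $E_h[R_t]\geq p-q_k-\varepsilon$.
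Finally,
\[
\varepsilon+\frac{2\varepsilon+6/N}{\lambda}\leq\frac{6(\varepsilon+1/N)}{\lambda}
\leq\frac\lambda2,
\]
which establishes (\ref{eq:ind}). \hfill$\square$

\subsubsection{Proof of Theorem \ref{thm:floor}}

We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality in the form proved by
Massart \cite{Massart}: the empirical distribution function of $n$ i.i.d.\ draws
is uniformly within $y$ of the true one with probability at least
$1-2e^{-2ny^2}$.

Note that $\fl\leq1$. Set
\[
\delta=\big(48(\varepsilon+1/N)/\fl^3\big)^{1/4},\qquad\lambda=\fl\delta^2/2.
\]
Then $\delta\geq\max\{\varepsilon,1/N\}$ and $\lambda^2\geq12(\varepsilon+1/N)$.
Let $B$ be the event that, for some multiple $y$ of $1/N$, fewer than
$N(D(y)-\fl\delta/2)$ buyers have values of at least $y$. By the DKW inequality
and $N\delta^4\geq48/\fl^3$,
\begin{equation}
2e^{2/\lambda}P(B)\leq4\exp\Big(\frac{4}{\fl\delta^2}-\frac{N\fl^2\delta^2}{2}\Big)
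\leq4e^{-1/\delta^2}\leq4\delta. \label{eq:tail}
\end{equation}

Fix a history $h$ at date $t$ on the equilibrium path. It determines $w_t$. If
$w_t<3\delta$, then $E_h[R_t]\geq-\varepsilon\geq w_t-4\delta$. Otherwise
$\lambda\leq1$, and we let $p$ and $y$ be $w_t-3\delta$ and $w_t-\delta$, each
rounded down to a multiple of $1/N$. Then $y-p\geq\delta$ and
$p\geq w_t-4\delta$. Exactly $t-1-W_t$ buyers have left. Outside $B$, the number
of remaining buyers with values of at least $y$ is therefore at least
\[
ND(w_t)+N\fl\delta/2-(t-1-W_t)=m_t+N\fl\delta/2,
\]
and so $G_t\geq\lambda N$. By Lemma \ref{lem:floor},
\[
E_h[R_t]\geq w_t-5\delta-2e^{2/\lambda}P_h(B).
\]
This bound holds in both cases. Averaging over $h$ and using (\ref{eq:tail})
yields $E[R_t]\geq E[w_t]-9\delta$. \hfill$\square$

\subsection{Implementing a schedule: Proof of Lemma
\ref{lem:schedule}\label{app:schedule}}

Call a profile \emph{good} if it has a schedule with surplus at least $V$, and
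fix one such schedule for each good profile. Split each customer's personal
price into nonnegative installments as follows. Working backward from date $K$ to
date $2$, cover the fee $r_t$ out of the unused portions of the personal prices
of the customers assigned to date $t$ or later. Condition (b) makes this
possible. What is left is due at date $1$, and it sums to the surplus.

\medskip\noindent\emph{Mechanisms and strategies.} In the mechanism $M^*$, each
buyer reports a value, with the null message serving as the report $0$. The
reports are published and the unit is not sold. If the reported profile is
good, then its customers pay their first installments. Otherwise no one pays.
Since $c_i>0$, the null message never leads to a payment.

After the first seller uses $M^*$, play proceeds as if the reports were the true
values. If the profile is not good, regime $1$ begins. If it is good, the
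schedule begins. At date $t$ of the schedule, the seller asks all waiting
customers to confirm. Other buyers have only the null message. If all confirm,
they pay the installments for date $t$, and the customer assigned to that date,
if any, gets the unit. If not, nothing is paid or delivered, the failure is
announced, and regime $1$ begins. Customers are prescribed to confirm. If the
seller chooses any other mechanism, then play continues as it does after a
seller's deviation in regime $r_t+2\eta$.

These prescriptions apply to the sellers and to each buyer whose report was
true. They depend only on the public history. A buyer whose report was false
plays a best reply to them at every information set, computed by backward
induction on the assumption that all other reports were true. Only finitely many
mechanisms are ever prescribed. They make up the set in the lemma.

\medskip\noindent\emph{Beliefs.} Buyers are prescribed to report truthfully in
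$M^*$. Perturb the strategies so that each false report has probability $\xi^H$
and every later action has probability at least $\xi$, where $H$ exceeds the
total number of later moves. Let $\xi\to0$, along a subsequence on which beliefs
converge. Take any node at which a buyer other than the mover has lied. Replacing
that buyer's value by his report, and keeping all actions and chance outcomes
fixed, gives a node in the same information set that is infinitely more likely
in the limit. So at every later information set, the mover is certain that all
other buyers reported truthfully.

\medskip\noindent\emph{Incentives after date 1.} Given these beliefs, Lemma
\ref{lem:regime} covers play within the regimes. On the schedule, seller $t$
earns $r_t$. By condition (a) and the argument in that lemma, any other
mechanism earns at most $r_t+3\eta$, and buyers behave optimally in it. A
truthful customer gets at least $x_i-c_i\geq0$ by continuing to confirm, and zero
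by refusing. Buyers who lied are optimizing by construction.

\medskip\noindent\emph{Incentives at date 1.} Suppose that the other buyers'
values make the profile good whatever buyer $i$ reports. This event is
independent of $x_i$ and has probability at least $1-\pi$. If he reports
$y<c_i$, then the schedule is carried out without him and he gets zero. If he
reports $y\geq c_i$ and always confirms, he gets $x_i-c_i$. If he reports
$y\geq c_i$ and later refuses, then he forfeits his installments and can obtain
a unit only at the price $y$. In no case does he get more than $(x_i-c_i)^+$,
his payoff from telling the truth. Outside this event, the truth yields at least
$0$ and a lie at most $1$. His expected gain is thus at most $\pi$.

Finally, for each other mechanism in the menu, fix a sequential equilibrium of
the finite game in which the first seller must use it. Let her choose the
mechanism with the highest expected revenue, given these continuations. Her
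choice is public and independent of the values, so the combined assessment is
consistent. She earns at least what $M^*$ yields, which is at least $(1-\pi)V$.
\hfill$\square$

\subsection{The price ladder: Proof of Theorem
\ref{thm:inelastic}\label{app:ladder}}

Let $\theta\in(0,1/3]$, and define
\[
p_0=w,\qquad p_j=p_{j-1}+\theta^{j+2}\quad(j\geq1),\qquad
\kappa=40\,\theta^4\fh/\fl.
\]
Then $p_l-p_{j-1}\leq2\theta^{j+2}$ for all $l\geq j$. We take $\theta$ small
enough that
\[
D(w+2\theta^3)\geq\alpha/2,\qquad\kappa\leq\theta^3,\qquad64\fh\theta\leq\alpha,
\]
and we impose one more restriction below. The choice depends only on $F$ and
$\alpha$.

Let $\eta=N^{-1/5}$, and let $L$ be the smallest integer with
$\theta^{L+2}\leq\eta$. For large $N$ we have $L\geq2$, $L=O(\log N)$, and
$\theta^L>\eta$. Divide the buyers by index into groups $1,\ldots,L$ of sizes
$\lfloor\theta^jN\rfloor$, and a group $0$ containing the rest, who number at
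least $N/2$. Buyers in group $j$ have personal price $p_j$.

We first compute as if the values in every group were distributed exactly
according to $F$, and we refer to numbers divided by $N$ as \emph{masses}.
Sampling error is handled at the end.

\subsubsection{The schedule}

The mass of non-customers with values above $p_{j-1}$ is
\[
\mu_j=\sum_{l=j}^L\theta^l\big[D(p_{j-1})-D(p_l)\big],\qquad\text{and}\qquad
\fl\,\theta^{2j+2}\leq\mu_j\leq4\fh\,\theta^{2j+2}.
\]
Customers have mass $\alpha-\mu_1$, so idle dates have mass $\mu_1$.

From the customers in group $0$ with values at most $w+\kappa$, choose disjoint
\emph{batches} $1,\ldots,L-1$, where batch $j$ has mass $2\mu_j$. The batches
require a mass of at most $16\fh\theta^4$, and at least
$\fl\kappa/2=20\fh\theta^4$ is available. Arrange the dates in consecutive blocks,
with the same fee at every date of a block:

\begin{center}
\begin{tabular}{|c|l|c|}
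\hline
Block & Dates, in order & Fee\\
\hline
$0$ & group $0$ customers who are in no batch & $w+\theta^5$\\
\hline
$1$ & all idle dates, then group $1$ customers & $w+\kappa$\\
\hline
$j=2,\ldots,L$ & batch $j-1$, then group $j$ customers & $p_{j-1}$\\
\hline
\end{tabular}
\end{center}

\noindent The customers in group $L$ are served in decreasing order of value.

\subsubsection{Condition (a)}

In block $0$, let $b$ be the fee. All the idle dates, of mass $\mu_1$, are still
to come. The non-customers with values above $b$ have mass at most
$\mu_1-\fl\theta^6$, because they exclude the members of group $1$ with values in
$(w,w+\theta^5]$. So (\ref{eq:count}) has mass at least $\fl\theta^6$.

In block $j$ with $1\leq j<L$, again let $b$ be the fee. Then
$b\geq\max\{p_{j-1},w+\kappa\}$. Batch $j$ is still to come, and its members have
values at most $b$. The non-customers with values above $b$ have mass at most
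$\mu_j$. So (\ref{eq:count}) has mass at least
$\mu_j\geq\fl\theta^{2L}>\fl\eta^2$.

In block $L$, let $b=p_L+\eta$, which exceeds the fee by at most $2\eta$. The only
remaining buyers with values above $b$ are customers in group $L$. If there are
none, then $n(b)=0$. Otherwise, all the customers in group $L$ with values at most
$b$ are still to come, and (\ref{eq:count}) has mass at least
$\fl\theta^L\eta>\fl\eta^2$.

\subsubsection{Condition (b)}

Define the \emph{balance} of a set of dates as the personal prices of its
customers less its fees, divided by $N$. For $j\geq2$, the balance of block $j$ is
\[
\theta^jD(p_j)\,\theta^{j+2}-2\mu_{j-1}(p_{j-1}-w)
\geq\theta^{2j+2}\big(\alpha/2-16\fh\theta\big)\geq\alpha\theta^{2j+2}/4.
\]
As $\theta\to0$, continuity of $f$ gives $\mu_1=\theta^4(f(w)+o(1))$, uniformly in
$L$. The balance of block $1$ is therefore
\[
\theta D(p_1)(\theta^3-\kappa)-\mu_1(w+\kappa)=\theta^4\big(\alpha-wf(w)+o(1)\big).
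\]
The balance of block $0$ lies in $[-\theta^5,0]$. Since
$\alpha-wf(w)=-f(w)\psi(w)>0$, we can fix $\theta$ so that blocks $0$ and $1$
together have balance at least $3\gamma$, where
$\gamma=\theta^4(\alpha-wf(w))/4$.

In each block $j\geq1$, the total balance is positive and the dates that run a
deficit come first. Every final segment of such a block thus has a nonnegative
balance. In block $0$ every date runs a deficit, so a final segment has at least
the balance of the whole block. Condition (b) follows, with a surplus of mass at
least $3\gamma$.

\subsubsection{Sampling error}

Apply the DKW inequality to the draws in each group. With probability at least
$1-2(L+1)\exp(-2N^{0.1})$, in every group the number of draws above each
threshold is within $N^{0.55}$ of its mean. On that event, every count used above,
and $N$ times the balance of every block, is within $O(N^{0.55}\log N)$ of the
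value that we computed. That remains true after rounding the values and the
sizes of the groups and batches, and after changing any one buyer's value.

Each positive margin found above is at least a constant times
$\eta^2N=N^{0.6}$. For large $N$, the margins exceed the errors by more than
$1/\eta=N^{0.2}$. Hence the realized profile, and every profile that differs from
it in one coordinate, has a schedule with surplus at least $2\gamma N$. Lemma
\ref{lem:schedule}, with $V=2\gamma N$ and $\pi\leq\exp(-N^{1/10})$, now gives the
theorem. \hfill$\square$

\subsection{Uniform prices: Proof of Theorem \ref{thm:uniform}\label{app:uniform}}

Suppose that $Q=\one_{z>p}$. Feasibility gives $p\geq w$, and Theorem
\ref{thm:floor} and (\ref{eq:rev}) rule out $p=1$. For $t\leq K+1$, let
$Y_t=t-1-W_t$ be the number of units sold before date $t$. All error terms below
are uniform in $t$.

A buyer whose draw is $p$ can take a fresh draw from $F$, follow the equilibrium
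strategy of that type before date $t$, and abstain afterward. Because values are
independent, play before date $t$ then has its equilibrium distribution. Summing
the resulting inequalities over buyers,
\[
NU^N(p)\geq pE[Y_t]-\sum_{s<t}E[R_s]-o(N).
\]
By (\ref{eq:rev}) and $U(p)=U(0)$, total expected revenue is
$pE[Y_{K+1}]-NU^N(p)+o(N)$. Let $g_t=E[W_{K+1}-W_t]/N$ be the expected number of
units per buyer that perish from date $t$ on. Subtracting gives
\begin{equation}
\sum_{s\geq t}E[R_s]\leq pE[Y_{K+1}-Y_t]+o(N)=p\,(m_t-Ng_t)+o(N). \label{eq:late}
\end{equation}

Next we bound the same sum from below. The number $Y_{K+1}$ is at most the number
of draws above $p$ plus the number of buyers served with lower draws, and the
latter has expectation $o(N)$. Hence $E[(Y_{K+1}/N-D(p))^+]\to0$. The function
$D^{-1}$ is decreasing and has Lipschitz constant $1/\fl$, and
$K-W_s=Y_{K+1}+(W_{K+1}-W_s)$. It follows that $E[w_s]\geq p-g_s/\fl-o(1)$. By
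Theorem \ref{thm:floor},
\[
\sum_{s\geq t}E[R_s]\geq p\,m_t-\frac1{\fl}\sum_{s\geq t}g_s-o(N).
\]
Combining this inequality with (\ref{eq:late}) and using $g_t\leq1$, we obtain a
sequence $\zeta_N\to0$ such that
\[
g_t\leq\zeta_N+\frac{1}{p\fl N}\sum_{s>t}g_s\qquad\text{for all }t.
\]
Backward induction gives
$g_1\leq\zeta_N\big(1+1/(p\fl N)\big)^K\leq\zeta_Ne^{1/(p\fl)}\to0$. Almost all
units are sold, so $D(p)=\alpha$ and $p=w$. Then $\Pi=\alpha w-U(0)$, and Theorem
\ref{thm:floor} forces $U(0)=0$.

If the second claim failed, there would be a limit outcome with
$\Pi\geq\max_ppD(p)=\int\psi^+\,dF$. By (\ref{eq:rev}), its allocation would be
$\one_{z>\psi^{-1}(0)}$. Since $\psi^{-1}(0)>w$, that contradicts the first claim.
\hfill$\square$

\begin{thebibliography}{99}

\bibitem{Atakan}Atakan, A. (2010). ``Competitive Equilibria in Decentralized
Matching with Incomplete Information,'' T\"US\.IAD--Ko\c{c} University Economic
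Research Forum Working Paper 1031.

\bibitem{BGLS}Babaioff, M., Y. Grofman, B. Lucier, and R. Saxena (2026). ``On
Competing Sellers with Substitutable Goods,'' arXiv:2611.06595.

\bibitem{BSS}Bagnoli, M., S. Salant, and J. Swierzbinski (1989). ``Durable-Goods
Monopoly with Discrete Demand,'' \emph{Journal of Political Economy}, 97:
1459-1478.

\bibitem{CP}Calzolari, G. and A. Pavan (2006). ``On the Optimality of Privacy in
Sequential Contracting,'' \emph{Journal of Economic Theory}, 130: 168-204.

\bibitem{Diamond}Diamond, P. (1971). ``A Model of Price Adjustment,''
\emph{Journal of Economic Theory}, 3: 156-168.

\bibitem{HW}Hendricks, K. and T. Wiseman (2021). ``How To Sell (or Procure) in a
Sequential Auction Market,'' arXiv:2110.13121. Published in revised form as ``How
to Sell in a Sequential Auction Market,'' \emph{Theoretical Economics}, 17 (2022):
1451-1471.

\bibitem{HW2}Hendricks, K. and T. Wiseman (2021). ``Competing Mechanisms in
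Sequential Sales,'' working paper.

\bibitem{KS}Kreps, D. and J. Scheinkman (1983). ``Quantity Precommitment and
Bertrand Competition Yield Cournot Outcomes,'' \emph{Bell Journal of Economics},
14: 326-337.

\bibitem{KW}Kreps, D. and R. Wilson (1982). ``Sequential Equilibria,''
\emph{Econometrica}, 50: 863-894.

\bibitem{LS}Lucier, B. and R. Saxena (2025). ``Approximately Optimal Mechanism
Design for Competing Sellers,'' arXiv:2505.19453.

\bibitem{MPS}Mailath, G., A. Postlewaite, and L. Samuelson (2005).
``Contemporaneous Perfect Epsilon-Equilibria,'' \emph{Games and Economic
Behavior}, 53: 126-140.

\bibitem{Massart}Massart, P. (1990). ``The Tight Constant in the
Dvoretzky--Kiefer--Wolfowitz Inequality,'' \emph{Annals of Probability}, 18:
1269-1283.

\bibitem{McAfee}McAfee, P. (1993). ``Mechanism Design by Competing Sellers,''
\emph{Econometrica}, 61: 1281-1312.

\bibitem{MW}Milgrom, P. and R. Weber (2000). ``A Theory of Auctions and
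Competitive Bidding II,'' in \textbf{The Economic Theory of Auctions}, P. Klemperer
(ed.). Cheltenham: Edward Elgar.

\bibitem{Myerson}Myerson, R. (1981). ``Optimal Auction Design,''
\emph{Mathematics of Operations Research}, 6: 58-73.

\bibitem{Pai}Pai, M. (2009). ``Competing Auctioneers,'' working paper.

\bibitem{Peters}Peters, M. (2014). ``Competing Mechanisms,'' \emph{Canadian
Journal of Economics}, 47: 373-397.

\bibitem{PS}Peters, M. and S. Severinov (1997). ``Competition among Sellers Who
Offer Auctions Instead of Prices,'' \emph{Journal of Economic Theory}, 75:
141-179.

\bibitem{PT}Peters, M. and C. Troncoso-Valverde (2013). ``A Folk Theorem for
Competing Mechanisms,'' \emph{Journal of Economic Theory}, 148: 953-973.

\bibitem{Radner}Radner, R. (1980). ``Collusive Behavior in Noncooperative
Epsilon-Equilibria of Oligopolies with Long but Finite Lives,'' \emph{Journal of
Economic Theory}, 22: 136-154.

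\bibitem{RW}Rubinstein, A. and A. Wolinsky (1990). ``Decentralized Trading,
Strategic Behaviour and the Walrasian Outcome,'' \emph{Review of Economic
Studies}, 57: 63-78.

\bibitem{DSW}van Damme, E., R. Selten, and E. Winter (1990). ``Alternating Bid
Bargaining with a Smallest Money Unit,'' \emph{Games and Economic Behavior}, 2:
188-201.

\bibitem{Virag}Vir\'ag, G. (2010). ``Competing Auctions: Finite Markets and
Convergence,'' \emph{Theoretical Economics}, 5: 241-274.

\bibitem{Yamashita}Yamashita, T. (2010). ``Mechanism Games with Multiple
Principals and Three or More Agents,'' \emph{Econometrica}, 78: 791-801.

\end{thebibliography}
\end{document}
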